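\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Uset}{\mathbb{U}}
\newcommand{\oc}{\overline{c}}
\newcommand{\Rec}{\textsc{Rec SHP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hardness of the recoverable robust shortest path problem\\ in acyclic hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recoverable robust shortest path problem with interval costs is polynomially solvable in DAGs. We show that, unless $\mathrm{P}=\mathrm{NP}$, this result does not extend to the acyclic hypergraphs of dynamic programs that split a problem into two independent subproblems. For triangulations of a convex $n$-gon with arbitrary costs and recovery parameter~$k$, we give an $n^{O(\sqrt{k})}$-time algorithm and prove that the order of the exponent is optimal under the Exponential Time Hypothesis. The problem is NP-hard even for leaf-oriented binary search trees whose costs come from two vectors of access frequencies. In that case the hardness is weak, and there is an FPTAS.
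\end{abstract}

\section{Introduction}

An instance of the \emph{shortest hyperpath problem} (\textsc{SHP}) consists of a directed hypergraph $H=(V,A)$ with arc costs and a starting node $s\in V$. An arc $e=(v,S)$ has a \emph{tail} $v\in V$ and a set $S\subseteq V$ of one or two \emph{heads}. A node that is not a tail is a \emph{sink}. A node $w$ is \emph{reachable} from $v$ if one can get from $v$ to $w$ in zero or more steps, each leading from the tail of an arc to one of its heads. Throughout the paper we assume that
\begin{equation}
\text{$H$ is acyclic, and no node is reachable from two different heads of one arc.}
\label{indep}
\end{equation}
The only \emph{hyperpath} from a sink is the empty set. A hyperpath from any other node~$v$ consists of an arc $(v,S)$ and one hyperpath from each node of~$S$. By~(\ref{indep}), every hyperpath is a rooted tree. We write $\Phi$ for the set of hyperpaths from~$s$. A cheapest one can be found in linear time. This is the usual model of a dynamic program with independent subproblems~\cite{MRC90}. If all arcs have one head and $t$ is the only sink, then $\Phi$ is the set of $s$-$t$ paths in a DAG.

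The basic example with two heads is the \emph{interval hypergraph} $I_n$, $n\geq 2$. Its nodes are the intervals $[i,j]$ with integer ends $0\leq i<j\leq n$, its arcs are $([i,j],\{[i,h],[h,j]\})$ for $i<h<j$, and $s=[0,n]$. Its hyperpaths are the ordered full binary trees with $n$ leaves. They are also the triangulations of a convex polygon with vertices $0,\dots,n$, where nodes are chords and arcs are triangles. If the $i$th leaf has an \emph{access frequency} $p_i\geq 0$, and each arc with tail $[i,j]$ costs $p_{i+1}+\dots+p_j$, then a tree costs $\sum_i p_i\cdot\mathrm{depth}(i)$. This gives the classical problem of finding an optimal leaf-oriented (alphabetic) \emph{search tree}~\cite{GM59,HT71}.

The \emph{recoverable robust} version of \textsc{SHP} has known first-stage costs $C_e\geq 0$ and a \emph{recovery parameter} $k\geq 1$. The second-stage cost vector belongs to the set $\Uset=\prod_{e\in A}[\hat c_e,\hat c_e+\Delta_e]$, where $\hat c_e,\Delta_e\geq 0$. A hyperpath $X$ is chosen first. When the second-stage costs become known, $X$ may be replaced with any member of its \emph{arc inclusion neighborhood} $\Phi(X,k)=\{Y\in\Phi : |Y\setminus X|\leq k\}$. Writing $c(Y)=\sum_{e\in Y}c_e$, we get
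\begin{equation}
\textsc{Rob Rec SHP}:\quad \min_{X\in\Phi}\Big(C(X)+\max_{c\in\Uset}\ \min_{Y\in\Phi(X,k)}c(Y)\Big).
\label{robrec}
\end{equation}
Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23} solved~(\ref{robrec}) in $O(|V|^2|A|k^2)$ time when every arc has one head. Thus recovery preserves the tractability of serial dynamic programs. We determine how much of this result survives when a second head is allowed.

\section{Recoverable (robust) shortest hyperpath problem}

The inner minimum in~(\ref{robrec}) is nondecreasing in~$c$. Hence, as for paths~\cite{B12,JKZ23}, the costs $\oc_e=\hat c_e+\Delta_e$ form a worst scenario, and it suffices to study
\begin{equation}
\Rec:\quad \min_{X\in\Phi,\ Y\in\Phi(X,k)}\big(C(X)+\oc(Y)\big).
\label{rec}
\end{equation}

The known obstacles to extending~\cite{JKZ23} are directed cycles~\cite{B12,JKZ24a} and budgeted uncertainty~\cite{JKZ24b}. Neither is present in~(\ref{rec}). Among other problems with interval costs, the recoverable spanning tree and matroid base problems are polynomially solvable~\cite{HKZ17,LPT22}, while the recoverable assignment problem is W[1]-hard with respect to~$k$~\cite{FHLW21}. We know of no earlier results on recoverable hyperpaths, triangulations or search trees.

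We consider three cases, each contained in the previous one. Below, ETH is the Exponential Time Hypothesis and $f$ is an arbitrary computable function. Logarithms are binary, and running times count arithmetic operations.
\begin{itemize}
\item In general, \Rec{} is solvable in $|A|^{O(k)}$ time and, under ETH, not in $f(k)|A|^{o(k/\log k)}$ time (Theorem~\ref{tgen}).
\item In $I_n$, it is solvable in $n^{O(\sqrt k)}$ time and, under ETH, not in $f(k)n^{o(\sqrt k)}$ time. It is not approximable in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{tintlow} and~\ref{tintup}).
\item For search trees, it is NP-hard, but it is fixed-parameter tractable in~$k$ and has a pseudopolynomial algorithm and an FPTAS (Theorems~\ref{tbstlow} and~\ref{tbstup}).
\end{itemize}

The algorithm in~\cite{JKZ23} cuts a pair of paths at common nodes, so that each part on which the paths differ is a cycle when directions are ignored. The same cutting works for hyperpaths, but a part is now a union of two trees. In $I_n$ such a union is planar and can contain a large grid, which explains the exponent~$\sqrt k$. We first extend the decomposition of~\cite{JKZ23}, as all three algorithms use it.

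A \emph{cap} at $v$ is obtained from a hyperpath from~$v$ by deleting all arcs below some of its nodes. The \emph{frontier} of a cap is the set of its leaves that are not sinks. Let $F(v,l)$ be the minimum of $C(X)+\oc(Y)$ over hyperpaths $X,Y$ from~$v$ with $|Y\setminus X|\leq l$. The optimal value of~(\ref{rec}) is $F(s,k)$, and $F(v,l)=0$ for every sink~$v$.

\begin{lemma}
\label{lrec}
If $v$ is not a sink, then $F(v,l)$ is the smallest of the following numbers, where all $l_z$ are nonnegative integers:
\begin{enumerate}
\item[(a)] $C_e+\oc_e+\sum_{z\in S}F(z,l_z)$, where $e=(v,S)\in A$ and $\sum_{z\in S} l_z\leq l$;
\item[(b)] $C(P)+\oc(Q)+\sum_{z\in Z}F(z,l_z)$, where $P$ and $Q$ are nonempty caps at~$v$ with the same frontier~$Z$, and $|Q|+\sum_{z\in Z} l_z\leq l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each listed number is the cost of a feasible pair, obtained by attaching optimal pairs at the nodes~$z$.

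For the converse, note that if $u$ and $w$ lie on a hyperpath and $w$ is reachable from~$u$, then $w$ belongs to the subtree of~$u$. Otherwise $w$ would be a proper ancestor of~$u$, or it would be reachable from both heads of an arc, contrary to~(\ref{indep}). Take an optimal pair $X,Y$, and denote by $X_z,Y_z$ their subtrees at a common node~$z$. By the observation, $Y_z\setminus X=Y_z\setminus X_z$. So if $X$ and $Y$ begin with the same arc, their cost is at least a number of type~(a).

Otherwise, consider the common nodes other than $v$ and the sinks. Let $Z$ consist of those that are not reachable from another such node. Cutting $X$ and $Y$ at $Z$ gives caps $P$ and $Q$ with frontier~$Z$. By the observation, the tail of an arc of $Q$ either equals $v$ or does not lie on~$X$. Hence $Q\cap X=\emptyset$ and $|Y\setminus X|=|Q|+\sum_{z\in Z}|Y_z\setminus X_z|$. The cost of the pair is thus at least a number of type~(b).
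\end{proof}

We will always compute $F$ in reverse topological order. There are polynomially many numbers of type~(a), so only type~(b) needs attention.

\subsection{General acyclic hypergraph}

A \emph{binary constraint system} consists of variables with finite domains and of constraints, each listing the allowed pairs of values of two variables. Marx~\cite{M10} proved that, under ETH, the satisfiability of a system of size~$N$ with $m$ constraints cannot be decided in $f(m)N^{o(m/\log m)}$ time. This holds already for the special case of partitioned subgraph isomorphism with $m$ pattern edges.

\begin{theorem}
\label{tgen}
\Rec{} in a hypergraph satisfying~(\ref{indep}) can be solved in $|A|^{O(k)}$ time. Under ETH, it cannot be solved in $f(k)|A|^{o(k/\log k)}$ time, even if all costs are $0$ or~$1$.
\end{theorem}
\begin{proof}
In Lemma~\ref{lrec}(b), we enumerate the at most $(|A|+1)^k$ caps~$Q$. Each has a frontier $Z$ with $|Z|\leq k+1$, so there are $2^{O(k)}$ choices of the numbers~$l_z$. It remains to find a cheapest cap $P$ with frontier~$Z$. We compute a cheapest cap at $w$ with frontier $Z'$ for every node $w$ and every $Z'\subseteq Z$. Such a cap is either empty, or it consists of an arc leaving $w$ and of caps at its heads whose frontiers partition~$Z'$. This recursion takes $2^{O(k)}|A|$ time, and the upper bound follows.

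For the lower bound, take a system with $m$ constraints and $r$ variables. We can assume that each constraint allows some pair and each variable occurs in some constraint. There are $2m$ \emph{occurrences} of variables in constraints. For every occurrence~$o$ and every value~$a$ of its variable, create a node $z(o,a)$ and an arc from it to a private sink, with costs $(C_e,\oc_e)=(0,0)$. By a \emph{chain} we mean a directed path with private inner nodes, each arc of which has one of the nodes $z(o,a)$ as a second head.

Create nodes $g_0=s,g_1,\dots,g_m$. Let $o,o'$ be the occurrences in the $j$th constraint. For each pair $(a,a')$ that it allows, add a chain of two arcs from $g_{j-1}$ to $g_j$, with second heads $z(o,a)$ and $z(o',a')$. These arcs have costs $(0,1)$. Next, create nodes $h_0=s,h_1,\dots,h_r$. For each value $a$ of the $i$th variable, add a chain from $h_{i-1}$ to $h_i$ that has one arc, with second head $z(o,a)$, for each occurrence $o$ of this variable. These arcs have costs $(1,0)$. Every occurrence is met only once on the way from $s$ to $g_m$ or to $h_r$, so (\ref{indep}) holds.

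A hyperpath $X$ with $C(X)=0$ selects an allowed pair for every constraint. A hyperpath $Y$ with $\oc(Y)=0$ selects a value for every variable. Moreover, $|Y\setminus X|$ equals $2m$ plus the number of occurrences on which the two selections disagree. So, for $k=2m$, the optimal value is $0$ if and only if the system is satisfiable.
\end{proof}

\subsection{Interval hypergraph}

The previous reduction lets $X$ and $Y$ meet the occurrences in unrelated orders. In $I_n$ both trees have their leaves in the same order. We show that the problem remains hard, even if the recovery parameter may be exceeded by a large factor.

\begin{theorem}
\label{tintlow}
Consider \Rec{} in $I_n$, where all costs are $0$ or $1$ and the costs of an arc depend only on its tail. Deciding whether the optimal value is $0$ is NP-hard and W[1]-hard with respect to~$k$. Under ETH, it cannot be done in $f(k)n^{o(\sqrt k)}$ time. Moreover, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the instances with optimal value~$0$ from those in which every pair $X,Y\in\Phi$ of cost~$0$ has $|Y\setminus X|>n^{1-\varepsilon}k$.
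\end{theorem}
\begin{proof}
We reduce from the problem of deciding whether a graph with $N$ vertices and at least one edge has a clique of size~$\kappa$, where $2\leq\kappa\leq N$. This problem is NP-hard and W[1]-hard, and under ETH it has no $f(\kappa)N^{o(\kappa)}$-time algorithm~\cite{CHKX06}.

We first apply the grid tiling encoding of Marx~\cite{M07}. There is a variable for each of the $r=\kappa^2$ cells of a $\kappa\times\kappa$ grid. The values of a diagonal cell are the pairs $(v,v)$, where $v$ is a vertex. The values of any other cell are the ordered pairs of adjacent vertices. Neighbors in a row must agree on the first coordinate, and neighbors in a column on the second. This system is satisfiable exactly when the clique exists.

Number the cells $1,\dots,r$ row by row, reversing the direction in every second row, and view them as the vertices of a convex $r$-gon. The constraints within rows are sides of this polygon. The constraints between rows $h$ and $h+1$ are nested chords. Those with odd $h$ are pairwise noncrossing, so they extend to a triangulation~$T_1$. Those with even $h$ extend to a triangulation~$T_2$. Thus every constraint is a side or a diagonal of $T_1$ or~$T_2$.

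We now build the polygon of the \Rec{} instance. Fix an integer $M\geq 1$. In cyclic order, the vertices form groups $B_1,L_1,\dots,B_r,L_r$. The group $B_i$ has one \emph{candidate} vertex for each value of the $i$th variable, and one \emph{dummy} vertex between any two consecutive candidates. The group $L_i$ has $M+1$ vertices. Let $a_i$ and $b_i$ be the vertices immediately before and after~$B_i$. In stage $\sigma\in\{1,2\}$, the \emph{free} chords are the sides of the polygon and the chords that join
\begin{enumerate}
\item[(i)] $a_i$ or $b_i$ to a vertex of $B_i$;
\item[(ii)] a candidate in $B_i$ to a vertex of $L_i$;
\item[(iii)] a candidate in $B_i$ to a candidate in $B_j$, provided that $ij$ is a side or a diagonal of $T_\sigma$ and the two values satisfy the constraint between $i$ and~$j$, if there is one.
\end{enumerate}
In each stage, an arc of $I_n$ costs $0$ if its tail is free, and $1$ otherwise. We set $k=r-2$.

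Let $T$ be a triangulation of cost $0$ in stage~$\sigma$. We claim that each $B_i$ contains a candidate $u_i$ such that $a_iu_i$ and $u_ib_i$ are sides or diagonals of~$T$. This is clear if $|B_i|=1$. Otherwise, every side within $B_i$ has a dummy end. Free chords join this dummy only to $a_i$, $b_i$ and the two neighboring candidates, and the chord between these candidates is not free. Hence the triangle on this side has apex $a_i$ or~$b_i$. Since chords of $T$ do not cross, all sides with apex $a_i$ precede all sides with apex~$b_i$. Let $u_i\in B_i$ be the vertex separating these two, possibly empty, sets of sides. Then $a_iu_i$ and $u_ib_i$ belong to $T$ and cut off the rest of~$B_i$. If $u_i$ were a dummy, no other free chord would be available at~$u_i$ in the remaining polygon. Then $T$ would contain $a_ib_i$, which is not free. This proves the claim.

The remaining polygon $u_1,L_1,\dots,u_r,L_r$ has $r(M+2)$ vertices, so $T$ contains $rM+2r-3$ of its diagonals. Its free diagonals are $rM$ chords of type~(ii) and at most $2r-3$ chords of type~(iii). Hence $T$ uses all of them, and $u_iu_j$ is free for every side or diagonal $ij$ of~$T_\sigma$. In particular, the values $u_1,\dots,u_r$ satisfy all constraints lying on $T_\sigma$, and they determine~$T$. Conversely, for any values satisfying these constraints, the chords just described form a triangulation of cost~$0$.

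If the system is satisfiable, we use one solution in both stages. The two triangulations differ only inside the polygon $u_1,\dots,u_r$, so $|Y\setminus X|\leq r-2=k$. If it is not satisfiable, then any pair $X,Y$ of cost $0$ selects different candidates in some~$B_i$. Then $Y$ has $M$ diagonals between $B_i$ and $L_i\setminus\{b_i\}$ that are not in~$X$. Each is the tail of an arc of $Y$, so $|Y\setminus X|\geq M$.

We have $n\leq r(2N^2+M)$ and $k=\kappa^2-2$, so the choice $M=k+1$ proves the first three assertions. For the last one, take $M=\lceil(2rN)^{2/\varepsilon}\rceil$. Then $n\leq 2rM$ and $n^{1-\varepsilon}k\leq 2r^2M^{1-\varepsilon}<M$.
\end{proof}

The hardness does not depend on counting new triangles. In a yes-instance the two triangulations differ in fewer than $r$ diagonals and are fewer than $2r$ flips (tree rotations) apart, because both can be flipped to the same fan in the polygon $u_1,\dots,u_r$. In a no-instance both distances are at least~$M$.

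We now match the lower bound. Following~\cite{JKZ23}, we reduce to the constrained shortest path problem (\textsc{CSP}). It asks for a cheapest path between two nodes of a DAG $(V',A')$ whose total transition time is at most a given limit. For nonnegative integer transition times and limits up to $k+1$, it is solvable in $O(|A'|k)$ time~\cite{H92}. The caps will be described by flow conservation, as hyperpaths are in~\cite{MRC90}.

\begin{theorem}
\label{tintup}
\Rec{} in $I_n$ can be solved in $n^{O(\sqrt k)}$ time.
\end{theorem}
\begin{proof}
We can assume that $k<n$. Fix a node $v$ that is not a sink, and suppose that $F$ is known for its proper subintervals. For every interval $w\subseteq v$ and stage $\sigma\in\{1,2\}$, let $\chi^\sigma_w$ be a separate unit vector. We define \emph{pieces}, each with a cost, a transition time and a \emph{boundary} vector:
\begin{itemize}
\item For each arc $e=(w,\{w',w''\})$ with $w\subseteq v$ and each stage $\sigma$, there is an \emph{arc piece} with boundary $\chi^\sigma_w-\chi^\sigma_{w'}-\chi^\sigma_{w''}$. It has cost $C_e$ and time $0$ if $\sigma=1$, and cost $\oc_e$ and time $1$ if $\sigma=2$.
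\item For each interval $z\subsetneq v$ and each $l_z\in\{0,\dots,k\}$, there is a \emph{leaf piece} with boundary $\chi^1_z+\chi^2_z$, cost $F(z,l_z)$ and time~$l_z$.
\end{itemize}
Call a multiset of pieces \emph{complete} if its boundaries add up to $\chi^1_v+\chi^2_v$.

In $I_n$, two caps at $v$ have the same frontier exactly when they have the same leaves. So every choice in Lemma~\ref{lrec}(b) gives a complete set of pieces with the same cost and with time at most~$l$, where we put $l_z=0$ for the sinks. The set has $3|Q|+1\leq 3k+1$ pieces.

Conversely, take a complete multiset and fix~$\sigma$. Exactly one piece contributes $+\chi^\sigma_v$, and it is an arc piece. For $w\neq v$, the number of pieces contributing $+\chi^\sigma_w$ equals the number of arc pieces of stage $\sigma$ that have $w$ as a head. Go through the intervals in order of decreasing length. By induction, the arc pieces found so far form a cap at~$v$. Hence exactly one piece contributes $+\chi^\sigma_w$ if $w$ is a leaf of this cap, and none does otherwise. In the end, the arc pieces of stage $\sigma$ form a cap, and the leaf pieces correspond one-to-one to its leaves. This holds for both stages. So the cost of every complete multiset with time at most $l$ is a number of type~(b).

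Next, consider the set of pieces given by caps $P$ and~$Q$. Join two pieces by an edge for each coordinate in which both boundaries are nonzero. The resulting graph consists of two ordered binary trees whose leaves are identified in order. It is planar and has maximum degree at most~$3$. By~\cite{LT79}, the vertices of an $N$-vertex planar graph can be split into two nonadjacent sets of size at most $2N/3$ and a separator of size at most $\sqrt{8N}$. Order the two sets recursively and put the separator between them. The number of edges leaving any prefix of this order is at most $3\sum_{h\geq 0}\sqrt{8N(2/3)^h}=O(\sqrt N)$. The $\ell_1$-norm of the total boundary of a prefix exceeds this number by at most~$2$. It is therefore at most $\beta\sqrt k$, for an absolute constant~$\beta$.

Build a DAG with nodes $(h,b)$, where $0\leq h\leq 3k+1$ and $b$ is an integer vector with $\|b\|_1\leq\beta\sqrt k$. The vectors have $O(n^2)$ coordinates, so there are $n^{O(\sqrt k)}$ nodes. For each piece with boundary $b'$, add an arc from $(h,b)$ to $(h+1,b+b')$ whenever both nodes exist, with the cost and time of the piece. Join all nodes $(h,\chi^1_v+\chi^2_v)$ to a new destination by arcs of zero cost and time. Every path from $(0,0)$ to the destination gives a complete multiset. By the previous paragraph, every choice in Lemma~\ref{lrec}(b) gives such a path. Thus \textsc{CSP} with limit $l$ returns the smallest number of type~(b). Repeating this for all $v$ and $l$ takes $n^{O(\sqrt k)}$ time.
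\end{proof}

\subsection{Search trees}

Now let the first-stage and second-stage costs in $I_n$ come from frequency vectors $p$ and~$q$. If the future frequencies are only known to lie in intervals, then $q$ is the vector of their upper bounds. Costs can no longer be assigned to individual chords, so the previous reduction does not apply. Instead, we use ties among optimal trees.

We use a standard description of binary trees. Assign $[0,1)$ to the root, and the two halves of the interval of a node to its children. Trees with $n$ leaves then correspond bijectively to partitions of $[0,1)$ into $n$ \emph{dyadic} intervals, that is, intervals of the form $[a2^{-d},(a+1)2^{-d})$ with integers $a,d\geq 0$. A leaf of depth $d$ has \emph{length} $2^{-d}$. The nodes of the tree are the dyadic intervals that are unions of leaves.

A \emph{word} is a sequence of leaves, each of which has a \emph{size} $\lambda_i\in\{\frac12,\frac14,\dots\}$ and is either \emph{rigid} or \emph{flexible}. A tree \emph{fits} the word if every rigid leaf has length $\lambda_i$ and every flexible leaf has length $\lambda_i$ or $2\lambda_i$. The next lemma is the usual Lagrangian argument for the Kraft equality.

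\begin{lemma}
\label{lfit}
Suppose that some tree fits a given word. Set $p_i=\frac34\lambda_i$ for rigid leaves and $p_i=\lambda_i$ for flexible ones. Then the optimal search trees for $p$ are exactly the trees that fit the word.
\end{lemma}
\begin{proof}
Let $h_i(d)=p_id+2^{-d}$. The depths $d_i$ of the leaves of any tree satisfy $\sum_i2^{-d_i}=1$, so the tree costs $\sum_ih_i(d_i)-1$. We have $h_i(d)-h_i(d-1)=p_i-2^{-d}$. Hence an integer $d$ minimizes $h_i$ exactly when $2^{-d}$ is a permitted length of the $i$th leaf. So a tree minimizes all the terms simultaneously if and only if it fits.
\end{proof}

We reduce from the following auxiliary problem. A partition of $\{1,\dots,R\}$ is \emph{noncrossing} if there are no $a<b<c<d$ with $a,c$ in one block and $b,d$ in another. An instance of \textsc{Labeling} consists of two noncrossing partitions $\Pi_1,\Pi_2$ of $\{1,\dots,R\}$, \emph{shifts} $s_1(j),s_2(j)\in\{0,1\}$ for each element~$j$, and a positive integer $\gamma\leq 2R$. We assign a bit to each block of $\Pi_1$ and to each block of $\Pi_2$. Let $b_\sigma(j)$ be the bit of the block of $\Pi_\sigma$ containing~$j$, and put
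\[
d_j=b_1(j)+s_1(j)-b_2(j)-s_2(j),\qquad g(0)=2,\quad g(\pm1)=0,\quad g(\pm2)=1.
\]
The question is whether the \emph{score} $\sum_{j=1}^R g(d_j)$ can be made at least~$\gamma$. The proof below follows the idea of Barahona's reduction for planar spin glasses in a magnetic field~\cite{Ba82}.

\begin{lemma}
\label{llab}
\textsc{Labeling} is NP-hard.
\end{lemma}
\begin{proof}
Let $G=(U,E)$ be a planar graph with maximum degree at most $3$ and no isolated vertices, and let $1\leq\kappa\leq|U|$. It is NP-hard to decide whether the independence number $\alpha(G)$ is at least~$\kappa$~\cite{GJ77}. For planar graphs of maximum degree at most~$4$, one can find in polynomial time an order of the vertices and a partition $E=E_1\cup E_2$ such that no two edges in the same part have interleaving ends~\cite{BGR16}. Let $a_v\geq 1$ be the number of later neighbors of $v$ plus twice the number of its earlier neighbors. Then $\sum_v a_v=3|E|$.

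For each vertex $v$, in the above order, we list the following elements: one for each edge of $E_1$ at~$v$, then three \emph{links}, then $a_v-1$ \emph{extra} elements, and then one for each edge of $E_2$ at~$v$. This gives $R=2|U|+5|E|$ elements. The blocks are as follows.
\begin{itemize}
\item The two elements of an edge in $E_\sigma$ form a block of $\Pi_\sigma$.
\item The links of $v$ and all later elements of $v$ form a block $B^1_v$ of $\Pi_1$.
\item The links of $v$ and all earlier elements of $v$ form a block $B^2_v$ of $\Pi_2$.
\item Each extra element is a singleton block of $\Pi_2$.
\end{itemize}
We order the edge elements at each vertex so that the edge blocks in $\Pi_\sigma$ do not cross. To do so, draw $E_\sigma$ as noncrossing semicircles and separate their common ends. All other blocks consist of consecutive elements, so both partitions are noncrossing. We put $s_\sigma(j)=1$ if $j$ is the later element of an edge in $E_\sigma$, and $s_1(j)=1$ if $j$ is extra. All other shifts are~$0$.

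If $B^1_v$ and $B^2_v$ have different bits, then flipping the bit of $B^2_v$ gains $6$ on the links and loses at most $6$ on the edge elements. We can therefore assume that both blocks have the same bit~$x_v$. The links of $v$ then score~$6$. With the best bit $b$ of its singleton block, an extra element of $v$ scores $\max_b g(x_v+1-b)=2-x_v$. The two elements of an edge $uv$, where $u$ precedes~$v$, score
\[
\max_{b\in\{0,1\}}\big(g(b-x_u)+g(b+1-x_v)\big)=2+x_u+2x_v-3x_ux_v,
\]
since both sides equal $2,4,3,2$ for $(x_u,x_v)=(0,0),(0,1),(1,0),(1,1)$. The maximum score is thus
\[
4|U|+8|E|+\max_{x\in\{0,1\}^U}\Big(\sum_{v\in U}x_v-3\sum_{uv\in E}x_ux_v\Big)=4|U|+8|E|+\alpha(G).
\]
We set $\gamma=4|U|+8|E|+\kappa$. As $\kappa\leq|U|\leq 2|E|$, we have $\gamma\leq 2R$.
\end{proof}

\begin{theorem}
\label{tbstlow}
Given positive integer frequency vectors $p,q$, encoded in binary, and an integer~$k$, it is NP-hard to decide whether there are search trees $X$ optimal for $p$ and $Y$ optimal for $q$ with $|Y\setminus X|\leq k$. Consequently, \Rec{} for search trees is NP-hard.
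\end{theorem}
\begin{proof}
Take an instance of \textsc{Labeling}. Let $M\geq 8$ be a power of two, to be fixed later, and let $K$ be the smallest power of two with $K\geq(R+1)M$. Element $j$ will be represented by a \emph{run} of $M-4$ consecutive rigid leaves of equal size. The bit of a block will move all its runs by the length of one of their leaves.

\emph{The words.} Fix a stage~$\sigma$. Let $J$ be a set of consecutive elements that is a union of blocks of~$\Pi_\sigma$, and let $\lambda\in\{1,\frac12,\frac14,\dots\}$. We define a word $\omega(J,\lambda)$, intended to fill a dyadic interval of length~$\lambda$. The word $\omega(\emptyset,\lambda)$ is one rigid leaf of size~$\lambda$.

If $J\neq\emptyset$, let $\{j_1<\dots<j_t\}$ be the block containing the first element of~$J$. Let $J_a$ consist of the elements strictly between $j_a$ and $j_{a+1}$ for $a<t$, and let $J_t$ consist of the elements of $J$ after~$j_t$. Since $\Pi_\sigma$ is noncrossing, each $J_a$ is a union of blocks. Put $\mu=\lambda/K$, and call a rigid leaf of size $\mu$ a \emph{unit leaf}. The word $\omega(J,\lambda)$ consists of, in this order:
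\begin{enumerate}
\item a flexible leaf of size $\mu$;
\item for $a=1,\dots,t$, a \emph{slot} made of $1+s_\sigma(j_a)$ unit leaves, the run of $j_a$ (which is $M-4$ unit leaves), the word $\omega(J_a,\mu)$, and $2-s_\sigma(j_a)$ unit leaves;
\item one unit leaf, followed by a flexible leaf of size $\mu$;
\item one rigid leaf of size $2^h\mu$ for each term $2^h$ in the binary expansion of $K-tM-4$, in increasing order of size.
\end{enumerate}
The word of stage $\sigma$ is $\omega_\sigma=\omega(\{1,\dots,R\},1)$. It contains the runs in the order $1,\dots,R$, and $O(R\log K)$ other leaves.

\emph{The trees that fit $\omega_\sigma$ correspond bijectively to the assignments of bits to the blocks of $\Pi_\sigma$.} Given an assignment, give the two flexible leaves of a block with bit $b$ the lengths $(1+b)\mu$ and $(2-b)\mu$. We check by induction that $\omega(J,\lambda)$ then partitions any dyadic interval of length $\lambda$ into dyadic intervals. Each slot has length $M\mu$, so the total length is $K\mu=\lambda$. All unit leaves and all subwords $\omega(J_a,\mu)$ start at multiples of~$\mu$. The first flexible leaf starts, and the second ends, at a multiple of~$2\mu$. The leaves in item~4 are dyadic, because their lengths are powers of two that decrease from the right end of the interval. So we obtain a fitting tree.

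Conversely, take a fitting tree. Each subword $\omega(J_a,\mu)$ lies between two unit leaves, which we call its \emph{guards}. Hence its ends are multiples of~$\mu$. Its length is less than $2\mu$: it equals $\mu$ in the trees just constructed, no leaf can be more than twice as long as it is there, and some leaf is rigid. So every such subword fills a dyadic interval of its intended length, and so does $\omega_\sigma$ itself. It follows that the two flexible leaves of each block have total length~$3\mu$. This defines the bit of the block and proves the correspondence.

Since $M$ divides $K$, the run of $j$ starts at a position congruent to
\begin{equation}
2+b_\sigma(j)+s_\sigma(j)\pmod M,
\label{offset}
\end{equation}
where positions are measured in units of the length of its leaves.

\emph{Aligning the two words.} Consider a rigid leaf that is not a guard and is not in a run. Replacing it with two rigid leaves of half its size does not affect the arguments above. There is such a leaf immediately before each run, and there is one after the last run, in item~3 of the outermost word. By $O(R\log K)$ such replacements, we make the numbers of leaves before the first run, between consecutive runs, and after the last run the same in $\omega_1$ and~$\omega_2$. Both words now have $n=R(M-4)+O(R\log K)$ leaves, and each run has the same leaf indices in both. Let $p$ and $q$ be the frequencies that Lemma~\ref{lfit} gives for $\omega_1$ and~$\omega_2$. After scaling by a power of two, they are integers with $O(R\log K)$ bits. The pairs $X,Y$ of optimal trees correspond to the assignments of bits to the blocks of both partitions.

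\emph{Counting the common arcs.} Say that an arc is \emph{inside} a run if all leaves below its tail belong to this run. In a fitting tree, the tails of these arcs are the groups of $2^h$ consecutive leaves of the run, $h\geq 1$, that start at a position divisible by~$2^h$. Each such arc splits its group in half. A run consists of at most $2\log M$ maximal dyadic intervals, so each tree has between $M-4-2\log M$ and $M$ arcs inside it. Consequently, only $O(R\log K)$ of the $n-1$ arcs of $Y$ are not inside any run.

By~(\ref{offset}), the positions of the run of $j$ in $X$ and in $Y$ differ by $d_j$ modulo~$M$. If $d_j=0$, the trees have the same arcs inside this run. If $d_j=\pm1$, they have no common arc inside it. If $d_j=\pm2$, their common arcs inside it are exactly those with $h=1$, and there are $M/2-2$ or $M/2-3$ of them. In each case, the number of common arcs inside the run is within $O(\log M)$ of $\frac M2g(d_j)$. Hence
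\begin{equation}
\Big|\,|X\cap Y|-\frac M2\sum_{j=1}^Rg(d_j)\Big|=O(R\log(RM)).
\label{count}
\end{equation}

Let $M$ be the smallest power of two above $cR^2$, where $c\geq 24$ is an absolute constant large enough to make the left-hand side of~(\ref{count}) less than $M/4$. Set
\[
k=n-1-\gamma M/2+M/4.
\]
Since $\gamma\leq 2R$, we have $k\geq M/4-4R-1\geq 1$. As $|Y\setminus X|=n-1-|X\cap Y|$ and the score is an integer, $|Y\setminus X|\leq k$ holds exactly when the score is at least~$\gamma$. The construction takes polynomial time, so the first assertion follows from Lemma~\ref{llab}.

Finally, the required trees exist if and only if the optimal value of~(\ref{rec}) equals the sum of the two separate optima, and these can be computed in polynomial time.
\end{proof}

The reduction uses a large recovery parameter and exponentially large frequencies. The last theorem shows that neither a bounded recovery parameter nor polynomially bounded frequencies would suffice, unless $\mathrm P=\mathrm{NP}$.

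\begin{theorem}
\label{tbstup}
\Rec{} for search trees with positive integer frequencies, whose sum in each stage is at most~$W$, can be solved in $\min\{4^k,W^4\}\cdot n^{O(1)}$ time. For nonnegative rational frequencies, the problem admits an FPTAS.
\end{theorem}
\begin{proof}
We can assume that $k<n$. For a node $z$, let $p(z)$ and $q(z)$ be the total frequencies of the leaves it contains. In Lemma~\ref{lrec}(b), $P$ and $Q$ are binary trees on the same leaves $z_1,\dots,z_r$, where $2\leq r\leq k+1$ and $|Q|=r-1$. Moreover, $C(P)=\sum_a p(z_a)\,\mathrm{depth}_P(z_a)$, and similarly for~$Q$. So we can assume that $P$ and $Q$ are optimal search trees for the weights $p(z_a)$ and $q(z_a)$, respectively.

A standard rotation argument bounds their height. Let $w$ be an internal node with grandparent~$u$, and let $w'$ be the sibling of its parent. A single or a double rotation at $u$ lifts all leaves below $w$ by one level, lowers all leaves below $w'$ by one level, and changes no other depths. By optimality, $w$ weighs at most as much as~$w'$, and hence at most half as much as~$u$. Internal nodes weigh at least~$2$, so the height is at most $2\log W$. It is also at most~$k$. Put $D=\min\{k,\lfloor2\log W\rfloor\}$.

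For $v=[i,j]$, build a DAG with nodes $(h,x,y)$, where $i\leq h\leq j$ and $x,y\in[0,1]$ are multiples of~$2^{-D}$. Take any interval $z=[h,h']\subsetneq v$, any $l_z\in\{0,\dots,k\}$, and any $d,d'\in\{1,\dots,D\}$ such that $x<1$ is a multiple of $2^{-d}$ and $y<1$ is a multiple of~$2^{-d'}$. Add an arc from $(h,x,y)$ to $(h',x+2^{-d},y+2^{-d'})$ with cost $d\,p(z)+d'q(z)+F(z,l_z)$ and transition time $l_z+1$.

By the dyadic description of trees, the paths from $(i,0,0)$ to $(j,1,1)$ correspond to the pairs of nonempty caps of height at most $D$ with the same leaves, together with the numbers~$l_z$. The time of such a path is $|Q|+1+\sum_z l_z$. Hence \textsc{CSP} with limit $l+1$ returns the smallest number of type~(b). The DAG has size $4^Dn^{O(1)}$, which proves the first assertion.

For the FPTAS, let $\varepsilon\in(0,1)$ and $\Lambda=\sum_i(p_i+q_i)$. We can assume that $\Lambda>0$. Every leaf has depth between $1$ and $n-1$, so the optimal value is at least~$\Lambda$. Put $\eta=\varepsilon\Lambda/(2n^2)$, and replace each frequency by the smallest multiple of $\eta$ that exceeds it. The feasible pairs do not change, and the cost of each grows by at most $2n^2\eta=\varepsilon\Lambda$. After division by~$\eta$, the frequencies are positive integers with sum $O(n^2/\varepsilon)$. Solving this instance exactly gives a $(1+\varepsilon)$-approximate solution in time polynomial in $n$ and~$1/\varepsilon$.
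\end{proof}

\end{document}
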